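# A Memoryless Stochastic Subspace Newton Method with Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Subspace Cubic Newton method (SSCN) of Hanzely, Doikov, Richtárik and Nesterov (2020) converges locally at the linear rate of exact minimization over the sampled subspace. We ask whether this is the best possible rate for a method that, like SSCN, remembers nothing: its step depends only on the sampled subspace, the gradient and Hessian restricted to it, and the iteration counter. The answer is no. We construct such a rule for random blocks of any size $\tau\ge2$. With high probability it minimizes a strongly convex quadratic on $\mathbb R^d$ *exactly* in $\tilde O(d^8/\tau^2)$ iterations, whatever the condition number. On non-quadratic functions its local complexity is $\tilde O(d^8/\tau^2)\log\log\frac1\varepsilon$. The rule is Lipschitz and scale invariant, and it uses the iterate itself as working memory. No scale-invariant rule achieves either guarantee with $\tau=1$. We also identify a class in which SSCN is optimal: on every quadratic, no linear memoryless descent rule halves the worst-case error faster by more than a constant factor.

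## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is strongly convex and has a Lipschitz Hessian. We write $x^*$ for the minimizer, $f^*=f(x^*)$ and $H=\nabla^2f(x^*)$.

### 1.1 Memoryless subspace methods

A stochastic subspace method draws independent matrices $\mathbf S_k\sim\mathcal D$ of full column rank and sets
$$x^{k+1}=x^k+\mathbf S_kh^k. \tag{1}$$
A second-order oracle supplies $\nabla_{\mathbf S}f(x)=\mathbf S^\top\nabla f(x)$ and $\nabla^2_{\mathbf S}f(x)=\mathbf S^\top\nabla^2f(x)\mathbf S$. SSCN (Hanzely et al., 2020) chooses $h^k$ by minimizing a cubic model built from these data. Its local complexity is $O(\zeta^{-1}\log\frac1\varepsilon)$, where
$$\zeta=\lambda_{\min}\big(\mathbb E[\Pi_{\mathbf S}]\big),\qquad \Pi_{\mathbf S}=\mathbf S(\mathbf S^\top H\mathbf S)^{-1}\mathbf S^\top H .$$

This is also the rate of exact subspace minimization of the quadratic model at $x^*$. Since no single step gains more than exact minimization, Hanzely et al. (Sections 1.2 and 6) argue informally that the rate cannot be improved without acceleration, and that superlinear convergence should not be expected.

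Unlike momentum, conjugate gradient and quasi-Newton methods, SSCN carries nothing from one iteration to the next. This suggests a precise version of the claim.

**Definition 1.1.** A *memoryless rule* is a sequence of maps $\Phi_k$, fixed in advance, with
$$h^k=\Phi_k\big(\mathbf S_k,\ \nabla_{\mathbf S_k}f(x^k),\ \nabla^2_{\mathbf S_k}f(x^k)\big).$$
The rule is *regular* if each $\Phi_k$ is Lipschitz and positively homogeneous in its gradient argument, and *linear* if it is linear in that argument. It is a *descent rule* for $f$ if, from any point, its steps never increase $f$.

Such a rule sees no earlier samples or oracle answers, and it cannot read $x^k$. Regularity forbids packing several real numbers into the digits of one. On quadratics, SSCN is a linear descent rule. Our question is:

*Can a regular memoryless rule escape the dependence on $\zeta$, or even converge superlinearly?*

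### 1.2 Contributions

(a) **A new memoryless method.** We introduce Memoryless Subspace Newton (MSN), a periodic regular rule that uses only a $2\times2$ block of the Hessian in each iteration (Section 3).

(b) **Finite termination.** With uniformly random blocks of size $\tau\ge2$, MSN finds the exact minimizer of a quadratic from any starting point in $O(d^8\tau^{-2}\log\frac d\delta)$ iterations, with probability $1-\delta$ (Section 5).

(c) **Superlinear local rate.** On general $f$, MSN has local complexity $O(d^8\tau^{-2}\log d\,\log\log\frac1\varepsilon)$. The hidden constant does not depend on $f$ (Section 6).

(d) **Lower bounds.** To halve the error on any given quadratic, linear memoryless descent rules need $\Omega(1/\zeta)$ iterations, and arbitrary descent methods need $\Omega(1/\sqrt\zeta)$. For $\tau=1$, no regular rule achieves (b) or (c), so the threshold $\tau=2$ is sharp (Section 7).

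These results concern what the oracle permits. We assume exact arithmetic, the constants in the rule are very large, and we do not propose MSN as a practical solver.

*Example 1.* Let $H=I-(1-\kappa^{-1})ee^\top/d$, where $e$ is the all-ones vector, and sample $\tau<d$ coordinates uniformly. The Rayleigh quotient at $e$ gives $\zeta\le\frac{\tau}{(d-\tau)\kappa}$. The cost of SSCN therefore grows linearly in $\kappa$, while the bounds in (b) and (c) stay fixed.

## 2 Preliminaries

The following two assumptions are in force in Sections 2–6.

**Assumption 2.1.** The function $f$ is $\mu$-strongly convex with an $M$-Lipschitz Hessian, and $d\ge3$. Some upper bound $\kappa\ge\lambda_{\max}(H)/\lambda_{\min}(H)$ is known.

**Assumption 2.2.** We have $\mathbf S=I_{(:,S)}$ for a random set $S\subseteq\{1,\dots,d\}$, and $\mathbb P(\{1,j\}\subseteq S)\ge p>0$ for all $j\ge2$.

Uniformly random sets of size $\tau\ge2$ have $p=\frac{\tau(\tau-1)}{d(d-1)}\ge\frac{\tau^2}{2d^2}$.

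At a point $x$ with $A=\nabla^2f(x)$, define, for $j\ge2$,
$$w_1=\frac{e_1}{\sqrt{A_{11}}},\qquad w_j=\frac{e_j-(A_{1j}/A_{11})e_1}{\sqrt{A_{jj}-A_{1j}^2/A_{11}}},\qquad \rho=w_1^\top\nabla f(x),\qquad \gamma_j=w_j^\top\nabla f(x). \tag{2}$$
Whenever $\{1,j\}\subseteq S$, a memoryless rule can compute $\rho$ and $\gamma_j$, and it can move along $w_1$ and $w_j$.

We design the method for quadratics $f(x)=f^*+\frac12\|x-x^*\|_H^2$, for which the $w_j$ are constant. Let $\mathcal Z$ be the $H$-orthogonal complement of $w_1$, and put
$$n=d-1,\qquad G=\big(\langle w_i,w_j\rangle_H\big)_{i,j=2}^d,\qquad D=2^n\det G,\qquad \Gamma=\max_{j\ge2}|\gamma_j| .$$

**Lemma 2.3.** Let $f$ be quadratic. Then $\|w_j\|_H=1$ for all $j$, the vectors $w_2,\dots,w_d$ form a basis of $\mathcal Z$, and
$$x-x^*=\rho w_1+z,\qquad z\in\mathcal Z,\qquad \gamma_j=\langle w_j,z\rangle_H .$$
Moreover, $\kappa^{-n}\le D\le2^n$ and $\|z\|_H\le\sqrt{n\kappa}\,\Gamma$.

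Thus moving along $w_1$ changes no $\gamma_j$, and moving along $w_j$ does not change $\rho$. The subspace Hessian turns $\rho$ into a scalar that the method can write now and read later.

## 3 Algorithm

An *instruction* is a triple $(j,a,b)$, where $j\ge2$ and $a,b:\mathbb R^2\to\mathbb R$. To *execute* it at $x$ is to move to
$$x^+=x+\big(a(\rho,\gamma_j)-\rho\big)w_1+b(\rho,\gamma_j)\,w_j. \tag{3}$$
On a quadratic, this sets $\rho\leftarrow a(\rho,\gamma_j)$ and $z\leftarrow z+b(\rho,\gamma_j)w_j$. MSN cycles through a fixed list of instructions and gives each one a window of $m$ iterations.

**Algorithm 1. MSN: Memoryless Subspace Newton**

> **Input:** $x^0$, window length $m$, and the instructions $I_0,\dots,I_{N-1}$ of Algorithm 2.
>
> For $k=0,1,\dots$:
> 1. Sample $S_k$, and let $(j,a,b)=I_{\lfloor k/m\rfloor\bmod N}$.
> 2. If $\{1,j\}\subseteq S_k$, obtain $x^{k+1}$ from $x^k$ by (3). Otherwise set $x^{k+1}=x^k$.

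We call $K=Nm$ the *period*. In the rest of this section, $f$ is quadratic.

### 3.1 The instructions

The method cannot tell whether the current instruction has already been executed, so repeating it must be harmless. We use three kinds of instructions.

- **Reset.** Set $\rho\leftarrow0$ and $z\leftarrow z-\gamma_2w_2$. This is the Newton step on the block $\{1,2\}$.
- **Charge$(j,c)$.** Set $\rho\leftarrow\max\{\rho,\ c|\gamma_j|\}$.
- **Flip$(j,\sigma,\phi,\chi)$**, with $\sigma=\pm1$. If $\sigma\rho\le0$, do nothing. Otherwise, with $\xi=|\rho|$, set
$$\rho\leftarrow-\sigma\,\xi\,\phi(\gamma_j/\xi),\qquad z\leftarrow z+\xi\,\chi(\gamma_j/\xi)\,w_j .$$

Here $\phi>0$ and $\chi$ are Lipschitz functions on a compact interval. They are extended to $\mathbb R$ by their values at the nearest endpoint.

**Lemma 3.1.** For each of these instructions, $a$ and $b$ are Lipschitz and positively homogeneous. Executing an instruction twice in a row has the same effect as executing it once.

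The sign of $\rho$ records whether a Flip has taken place, and the magnitude $\xi=|\rho|$ carries data. Flips with alternating signs $\sigma$ therefore act on the pair $(\xi,z)$.

For $j\ge2$, let $R_jz=z-2\langle w_j,z\rangle_Hw_j$ be the reflection along $w_j$. For $j\ge3$, put
$$u_j=\tfrac12(w_j+R_2w_j),\qquad U_j^{\pm1}z=z\pm\langle u_j,z\rangle_H\,w_2 .$$
The two maps $U_j^{\pm1}$ are mutually inverse, because $u_j$ is the component of $w_j$ orthogonal to $w_2$. An *operation* is one of the following updates:

- (O1) $z\leftarrow z+c\,\xi w_j$, for a constant $c$;
- (O2) $z\leftarrow R_jz$;
- (O3) $z\leftarrow U_j^{\pm1}z$;
- (O4) $z\leftarrow z-\gamma_2w_2$;
- (O5) $\xi\leftarrow\xi\,\phi(\gamma_j/\xi)$, with $\phi$ as above and $\phi\ge\frac13$.

**Lemma 3.2.** Fix $B\ge1$. Each operation can be replaced by at most ten Flips with alternating signs, chosen independently of $H$. The Flips have the same effect on $(\xi,z)$ as the operation, provided that $\xi>0$, $\|z\|_H\le B\xi$, and the first sign is that of $\rho$.

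### 3.2 The program

Let $w_2^*,\dots,w_d^*\in\mathcal Z$ be the dual basis, so that $\langle w_j,w_i^*\rangle_H=\delta_{ij}$. Moving along $w_i^*$ changes $\gamma_i$ and no other $\gamma_j$. The coefficients of $w_i^*$ form a column of $G^{-1}$, which the method has no room to store. The next lemma is the core of the paper: the method can move along this direction anyway.

**Lemma 3.3.** For each $i\ge3$ and each sign, there is a list $\mathrm{Shift}_i^\pm$ of $O(d^5)$ operations, independent of $H$, whose effect is
$$(\xi,z)\mapsto(\xi,\ z\pm D\,\xi\,w_i^*)\qquad\text{whenever }\xi>0\text{ and }\gamma_2=0 .$$
Its operations of type (O1) have $|c|\le\Lambda:=2(6n^3)^{n^2}$.

The proof uses the sweep $T=R_d\cdots R_2$, which is Gauss–Seidel with relaxation parameter 2. Applying $T^{-1}$, adding $\xi v$ and applying $T$ adds $\xi Tv$ to $z$, whatever $z$ contains. Vector computations can therefore run on top of the unknown error without destroying it. In this way we obtain traces of powers of $T$, and from them the adjugate of $I-T$.

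Write $\mathrm{Load}(c)$ for a Reset followed by Charge$(j,c)$ for $j=3,\dots,d$. It produces a state with $\gamma_2=0$ and $\rho=c\,\Gamma$.

**Algorithm 2. The instruction list**

> For $i=3,\dots,d$:
> 1. $\mathrm{Load}(2\kappa^n)$, then $\mathrm{Shift}_i^+$. *(Makes $\gamma_i$ positive and largest.)*
> 2. $\mathrm{Load}(1)$, then $\mathrm{Shift}_i^+$. *(Makes $\gamma_i/\xi=1+D$.)*
> 3. Apply (O5) with $j=i$ and $\phi(t)=t/(t-1)$ on $[1+\kappa^{-n},1+2^n]$, then $\mathrm{Shift}_i^-$. *(Makes $\gamma_i=0$.)*
>
> Finish with a Reset.

Let $N_0=O(d^6)$ be the number of operations in this list. Replace them by Flips using Lemma 3.2 with
$$B=3^{N_0}\big(\sqrt{n\kappa}+\Lambda\big), \tag{4}$$
restarting the signs at $+1$ after each Load. The result is a list of $N=O(d^6)$ instructions. Its constants depend on $\kappa$, but its length does not. By Lemma 3.1, MSN is a regular memoryless rule.

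## 4 Related Literature

- *Subspace methods with linear rates.* The constant $\zeta$ comes from sketch-and-project (Gower and Richtárik, 2015). Richtárik and Takáč (2020) study constant relaxation, in part through the expected iterate. Momentum improves the rate at the cost of extra vectors (Tu et al., 2017; Dereziński et al., 2025). Fuji et al. (2022) show that their subspace Newton method is only linearly convergent in general, and superlinear when the Hessian at the solution has low rank.

- *Acceleration without momentum.* Well-chosen stepsizes speed up gradient descent (Altschuler and Parrilo, 2025), block gradient descent (Peng and Yin, 2024) and stochastic gradient methods (Bai et al., 2025; Bai and Zhou, 2026). All guarantees of this kind that we know of deteriorate polynomially with the condition number. Lower bounds for oblivious linear methods treat the iterates as polynomials in a problem parameter (Arjevani and Shamir, 2016). We borrow that device for Theorem 7.2.

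- *Superlinear methods with memory.* Conjugate gradients terminate on quadratics (Hestenes and Stiefel, 1952) and, with restarts, converge quadratically every $d$ steps (Cohen, 1972). They store extra vectors. Greedy and random quasi-Newton methods store a $d\times d$ matrix (Rodomanov and Nesterov, 2021; Lin et al., 2022). To our knowledge, MSN is the first memoryless method with bounded block size to have guarantees of this type.

- *Sources of the technique.* Computing on top of unknown data and then restoring it is the idea of catalytic computation (Buhrman et al., 2014). Our implementation of (O3) is a commutator in the style of Ben-Or and Cleve (1992). Inversion through traces is the method of Le Verrier and Csanky (1976), and the use of truncated power series goes back to Strassen (1973). The formula for $\det(I-T)$ is classical for products of reflections (Coxeter, 1951). Passing information through the controlled state is a theme of decentralized control (Witsenhausen, 1968; Anderson and Moore, 1981). The variance argument in Theorem 7.1 resembles that of Regev and Schiff (2008).

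## 5 Global Complexity Bounds

In this section $f$ is quadratic. We first describe one complete pass through the list.

**Lemma 5.1.** Executing $I_0,\dots,I_{N-1}$ in order maps every $x\in\mathbb R^d$ to $x^*$.

Call a period *successful* if each instruction is executed at least once in its window. This event depends only on the samples, and it fails with probability at most $Ne^{-pm}$.

**Theorem 5.2.** Let $f$ be quadratic and $x^0$ arbitrary.

(i) If $m=\lceil p^{-1}\ln(N/\delta)\rceil$, then with probability at least $1-\delta$ we have $x^k=x^*$ for all
$$k\ge K=O\Big(\frac{d^6}{p}\log\frac d\delta\Big).$$

(ii) For $\varepsilon\in(0,\frac12]$ there is a choice of $m$ with $K\le d^{O(1)}p^{-1}\log(\kappa/\varepsilon)$ and
$$\mathbb E[f(x^K)-f^*]\le\varepsilon\,(f(x^0)-f^*).$$

Part (ii) uses the same error criterion as the analysis of SSCN. In Example 1 it reduces the dependence on $\kappa$ from linear to logarithmic.

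*Remark 1.* The iteration counter is needed only for the polynomial bound. Suppose that each iteration draws its instruction uniformly at random. Then $N$ consecutive iterations execute the list in order with probability at least $(p/N)^N$. This time-homogeneous method still reaches $x^*$ in finitely many steps almost surely.

## 6 Local Convergence

We now return to general $f$. Fix $m=\lceil p^{-1}\ln(4N)\rceil$, so that $K=O(d^6p^{-1}\log d)$.

**Theorem 6.1 (Local convergence).** For every $\delta>0$ there is a neighborhood of $x^*$ with the following property. If $x^0$ lies in it, then with probability at least $1-\delta$,
$$\|x^k-x^*\|\le2^{-2^{\lfloor k/K\rfloor/3}}\qquad\text{for all }k\ge0 .$$
The local complexity of MSN is therefore $O\big(d^6p^{-1}\log d\,\log\log\frac1\varepsilon\big)$.

The neighborhood depends on $f$ and on the constants of the rule. The rate does not.

*Remark 2.* No such rate can hold in expectation. Under uniform sampling with $\tau<d$, a given coordinate is untouched after $k$ iterations with probability $(1-\tau/d)^k$.

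The method can be globalized without adding memory.

**Corollary 6.2.** Suppose also that $\nabla^2f\preceq LI$ everywhere. In stage $s=1,2,\dots$, run $2^sK$ coordinate descent steps $h=-\nabla_{\mathbf S}f/L$. Then run $2^s$ periods of MSN, scaling any step longer than 1 down to length 1. From any $x^0$, almost surely,
$$\|x^k-x^*\|\le2^{-2^{k/(10K)}}\qquad\text{for all large }k .$$

## 7 Lower Bounds

MSN increases $f$ in many of its iterations. Any method whose cost is independent of $\zeta$ must sometimes do so.

**Theorem 7.1.** Let $f$ be any strongly convex quadratic and $\mathcal D$ any distribution. There is $x^0\ne x^*$ such that, for all $k\ge1$:

(i) every linear memoryless descent rule satisfies
$$\mathbb E[f(x^k)-f^*]\ge(1-4k\zeta)\,(f(x^0)-f^*);$$

(ii) every method of the form (1) that never increases $f$, with or without memory, satisfies
$$\mathbb E[f(x^k)-f^*]\ge(1-4k\sqrt\zeta)\,(f(x^0)-f^*).$$

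On a quadratic, SSCN halves the expected error within $\lceil\zeta^{-1}\ln2\rceil$ iterations. By (i), a linear memoryless descent rule needs at least $1/(8\zeta)$ iterations, even if it varies with time and is tuned to $H$. In this sense the claim of Hanzely et al. holds instance by instance.

Blocks of size at least two are also necessary.

**Theorem 7.2.** Suppose that one coordinate is sampled per iteration. For every regular memoryless rule there are a quadratic with condition number at most 3 and a point $x^0\ne x^*$ such that, for every sample path and every $k\ge1$,
$$\|x^k-x^*\|\ge\tfrac12(40d)^{-k^2}\|x^0-x^*\| .$$

By homogeneity, $x^0$ can be taken arbitrarily close to $x^*$. This excludes both finite termination and the rate of Theorem 6.1.

## 8 Future Work

**Efficiency.** We do not know the best exponent of $d$, or whether a numerically stable rule exists.

**Dense sketches.** MSN relies on revisiting the same pairs of coordinates. Gaussian sketches never revisit a subspace, and the question remains open for them.

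**Intermediate classes.** The optimal complexity is unknown for linear rules that may increase $f$, and for nonlinear memoryless descent rules. We have also not treated composite objectives.

## References

- Altschuler, J. M. and Parrilo, P. A. (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM* 72.
- Anderson, B. D. O. and Moore, J. B. (1981). Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Control* 26.
- Arjevani, Y. and Shamir, O. (2016). Dimension-free iteration complexity of finite sum optimization problems. arXiv:1606.09333.
- Bai, L., Zeng, Y. and Zhou, B. (2025). Generalization of silver stepsize schedule to stochastic optimization. arXiv:2511.21917.
- Bai, L. and Zhou, B. (2026). Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035.
- Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21.
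- Buhrman, H., Cleve, R., Koucký, M., Loff, B. and Speelman, F. (2014). Computing with a full memory: catalytic space. *STOC*.
- Cohen, A. I. (1972). Rate of convergence of several conjugate gradient algorithms. *SIAM J. Numer. Anal.* 9.
- Coxeter, H. S. M. (1951). The product of the generators of a finite group generated by reflections. *Duke Math. J.* 18.
- Csanky, L. (1976). Fast parallel matrix inversion algorithms. *SIAM J. Comput.* 5.
- Dereziński, M., Needell, D., Rebrova, E. and Yang, J. (2025). Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673.
- Fuji, T., Poirion, P.-L. and Takeda, A. (2022). Randomized subspace regularized Newton method for unconstrained non-convex optimization. arXiv:2209.04170.
- Gower, R. M. and Richtárik, P. (2015). Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36.
- Hanzely, F., Doikov, N., Richtárik, P. and Nesterov, Yu. (2020). Stochastic subspace cubic Newton method. arXiv:2002.09526.
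- Hestenes, M. R. and Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49.
- Lin, D., Ye, H. and Zhang, Z. (2022). Explicit convergence rates of greedy and random quasi-Newton methods. *JMLR* 23.
- Peng, L. and Yin, W. (2024). Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020.
- Regev, O. and Schiff, L. (2008). Impossibility of a quantum speed-up with a faulty oracle. *ICALP*.
- Remez, E. (1936). Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow* 13.
- Richtárik, P. and Takáč, M. (2020). Stochastic reformulations of linear systems: algorithms and convergence theory. *SIAM J. Matrix Anal. Appl.* 41.
- Rodomanov, A. and Nesterov, Yu. (2021). Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.* 31.
- Strassen, V. (1973). Vermeidung von Divisionen. *J. Reine Angew. Math.* 264.
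- Tu, S., Venkataraman, S., Wilson, A. C., Gittens, A., Jordan, M. I. and Recht, B. (2017). Breaking locality accelerates block Gauss–Seidel. arXiv:1701.03863.
- Witsenhausen, H. S. (1968). A counterexample in stochastic optimum control. *SIAM J. Control* 6.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $w_j,\ \rho,\ \gamma_j$ | directions and directional derivatives in (2) |
| $z,\ \xi$ | the component of $x-x^*$ in $\mathcal Z$; the absolute value of $\rho$ |
| $n,\ G,\ D$ | $d-1$; the Gram matrix of $w_2,\dots,w_d$; $2^n\det G$ |
| $w_i^*,\ u_j$ | the dual basis; the component of $w_j$ orthogonal to $w_2$ |
| $R_j,\ U_j,\ T$ | the maps in (O2) and (O3); the sweep $R_d\cdots R_2$ |
| $N,\ m,\ K$ | number of instructions; window length; period |

In Appendices B, C and E.1, inner products and norms are those induced by $H$.

## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 2.3

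Direct computation gives $\|w_j\|=1$ for all $j$, and $\langle w_1,w_j\rangle=0$ for $j\ge2$. The vectors $w_1,\dots,w_d$ are linearly independent. Since $\nabla f(x)=H(x-x^*)$, we have $\rho=\langle w_1,x-x^*\rangle$ and $\gamma_j=\langle w_j,x-x^*\rangle$. This proves the decomposition.

The matrix $G$ is the Schur complement of $H_{11}$ in $H$, rescaled to unit diagonal. The inverse of that Schur complement is a principal submatrix of $H^{-1}$. Hence the eigenvalues and diagonal entries of the Schur complement lie in $[\lambda_{\min}(H),\lambda_{\max}(H)]$, and $G\succeq\kappa^{-1}I$. Together with Hadamard's inequality, this gives $\kappa^{-n}\le\det G\le1$. Finally, $\|z\|^2=\gamma^\top G^{-1}\gamma\le n\kappa\Gamma^2$. ∎

### B.2 Proof of Lemma 3.1

Homogeneity is clear, as is Lipschitz continuity for Reset and Charge.

On the half-plane $\xi>0$, the function $\xi\phi(\gamma/\xi)$ is locally Lipschitz. Almost everywhere its partial derivatives are $\phi'(t)$ and $\phi(t)-t\phi'(t)$, where $t=\gamma/\xi$. Both are bounded, because $\phi'$ vanishes outside a compact interval. The function also tends to zero uniformly as $\xi\to0$. The same holds for $\chi$, so the two branches of a Flip join to form a Lipschitz map.

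After a Reset, $\rho=\gamma_2=0$. A Charge does not change $\gamma_j$. After a Flip, $\sigma\rho\le0$. In each case a second execution does nothing. ∎

### B.3 Proof of Lemma 3.2

A Flip whose sign matches that of $\rho$ reverses the sign of $\rho$, so the next Flip matches too.

Operations (O1), (O2) and (O4) are single Flips with $\phi\equiv1$. Their functions $\chi(t)$ are $c$, $-2t$ and $-t$ respectively, on the interval $[-15B,15B]$. Operation (O5) is a single Flip with $\chi\equiv0$.

For (O3), let the initial state be $(\xi_0,z_0)$, and put $\beta=\pm\langle u_j,z_0\rangle$. Then $|\beta|\le B\xi_0$. Since $u_j\perp w_2$, moves along $w_2$ do not change $\langle u_j,z\rangle$. Perform the following ten updates.

1. Set $z\leftarrow z-4B\xi w_2$.
2. Twice, set $\xi\leftarrow\xi\pm\gamma_j/(8B)$ and then $z\leftarrow R_2z$.
3. Set $z\leftarrow z+4B\xi w_2$.
4. Repeat item 2 with the opposite sign.

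We have $\langle w_j,z\rangle+\langle w_j,R_2z\rangle=2\langle u_j,z\rangle$. Hence item 2 leaves $z$ unchanged and gives $\xi=\xi_0+\beta/(4B)$. Item 3 then gives $z=z_0+\beta w_2$, and item 4 restores $\xi=\xi_0$.

It remains to check that these updates are Flips.

- During item 2, $\|z\|\le5B\xi_0$. So $\xi$ is within $\frac58\xi_0$ of $\xi_0$ after its first update, and within $\frac14\xi_0$ after its second.
- During item 4, $\|z\|\le2B\xi_0$. So $\xi$ stays within $\frac12\xi_0$ of $\xi_0$.

Thus $\xi\in[\xi_0/3,2\xi_0]$ throughout. Every ratio that is read has absolute value at most $15B$, and each update multiplies $\xi$ by at least $\frac16$. The updates of $\xi$ are therefore Flips with $\phi(t)=1\pm t/(8B)$ on the interval $\{t:|t|\le15B,\ \phi(t)\ge\frac16\}$. The other updates are the Flips already given for (O1) and (O2). ∎

### B.4 Proof of Lemma 3.3

**Step 1: vectors that can be added to $z$.** Let $v\in\mathcal Z$ be a vector that may depend on $H$. Say that $v$ has *cost* $\ell$ if, for every constant $c$, some list of at most $\ell$ operations (O1)–(O3), independent of $H$, maps every $(\xi,z)$ to $(\xi,z+c\xi v)$. The following rules hold.

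- Each $w_j$ has cost 1.
- Costs add under linear combinations with constant coefficients.
- If $W$ is a product of $r$ maps $R_j$ or $U_j^{\pm1}$, and $v$ has cost $\ell$, then $Wv$ has cost $\ell+2r$. Indeed, apply $W^{-1}$, add $c\xi v$, and apply $W$.

Let $T=R_d\cdots R_2$. Let $\pi$ be a polynomial of degree less than $n$ with constant coefficients. By Horner's scheme, if $v$ has cost $O(n)$, then $\pi(T)v$ has cost $O(n^2)$.

**Step 2: the sweep and the dual basis.** Since $R_jw_i^*=w_i^*-2\delta_{ij}w_i$, we have
$$v_i:=(I-T)w_i^*=2R_d\cdots R_{i+1}w_i .$$
So $v_i$ has cost $O(n)$.

Moreover, $v_i\in2w_i+\operatorname{span}\{w_j:j>i\}$, so the linear map $w_i\mapsto v_i$ has determinant $2^n$. The map $w_i\mapsto w_i^*$ has matrix $G^{-1}$. Hence, on $\mathcal Z$,
$$\det(I-T)=D,\qquad \operatorname{adj}(I-T)\,v_i=D\,w_i^*. \tag{5}$$

**Step 3: traces.** We claim that $(\operatorname{tr}\pi(T))\,w_2$ has cost $O(n^3)$.

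The bases $(w_2,u_3,\dots,u_d)$ and $(w_2,w_3^*,\dots,w_d^*)$ of $\mathcal Z$ are biorthogonal. Write $\pi(\theta)=\pi(1)+\tilde\pi(\theta)(1-\theta)$. Computing the trace in these bases gives
$$\operatorname{tr}\pi(T)=\langle w_2,\pi(T)w_2\rangle+(n-1)\pi(1)+\sum_{j=3}^d\langle u_j,\tilde\pi(T)v_j\rangle .$$
For every $y\in\mathcal Z$,
$$\langle w_2,y\rangle w_2=\tfrac12(y-R_2y),\qquad\langle u_j,y\rangle w_2=U_jy-y .$$
So each of the $n+1$ terms of the trace, multiplied by $w_2$, has cost $O(n^2)$. This proves the claim.

**Step 4: the adjugate.** Define
$$P(s)=-\sum_{k=1}^{n-1}\frac{s^k}{k}\operatorname{tr}T^k,\qquad E(t)=\sum_{k=0}^{n-1}\frac{t^k}{k!},\qquad Q(s)=E(P(s))\sum_{k=0}^{n-1}s^kT^k .$$
As power series in $s$,
$$\operatorname{adj}(I-sT)=\exp\Big(-\sum_{k\ge1}\frac{s^k}{k}\operatorname{tr}T^k\Big)\sum_{k\ge0}s^kT^k .$$
The right side agrees with $Q(s)$ modulo $s^n$, and the left side is a polynomial of degree less than $n$. Therefore $\operatorname{adj}(I-T)$ is the sum of the coefficients of $s^0,\dots,s^{n-1}$ in $Q$.

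The degree of $Q$ is at most $n(n-1)$, so $Q$ is determined by its values at the nodes $s_l=l/(3n^3)$, $l=1,\dots,n^2$. Let $\lambda_l$ be the sum of the coefficients of $s^0,\dots,s^{n-1}$ in the $l$-th Lagrange basis polynomial. Then $\operatorname{adj}(I-T)=\sum_l\lambda_lQ(s_l)$, and
$$|\lambda_l|\le\prod_{l'\ne l}\frac{1+s_{l'}}{|s_l-s_{l'}|}\le(6n^3)^{n^2}.$$
By (5),
$$D\,w_i^*=\sum_{l=1}^{n^2}E(P(s_l))\,y_l,\qquad y_l=\lambda_l\sum_{k=0}^{n-1}s_l^kT^kv_i. \tag{6}$$
Each $y_l$ has cost $O(n^2)$. By Step 3, each $P(s_l)w_2$ has cost $O(n^3)$.

Since $T$ is orthogonal, $|\operatorname{tr}T^k|\le n$. As $s_l\le1/(3n)$, this gives $|P(s_l)|\le ns_l/(1-s_l)\le\frac12$. On $[-\frac12,\frac12]$ we have $|E-1|\le e^{1/2}-1<\frac23$. Hence both $E$ and $1/E$, restricted to this interval, are admissible functions in (O5).

**Step 5: the list.** Start from a state with $\xi>0$ and $\gamma_2=0$. For $l=1,\dots,n^2$, do the following.

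1. Add $\xi P(s_l)w_2$ to $z$, so that $\gamma_2/\xi=P(s_l)$. Apply (O5) with $j=2$ and $\phi=E$, and then apply (O4). This multiplies $\xi$ by $E(P(s_l))$ and restores $z$.
2. Add $\pm\xi y_l$ to $z$, and apply (O4).
3. Repeat item 1 with $\phi=1/E$. This restores $\xi$.

Operation (O4) is the orthogonal projection onto $w_2^\perp$. By (6), the total change of $z$ is the projection of $\pm D\xi w_i^*$. Since $i\ge3$, this vector is already orthogonal to $w_2$.

The list has $O(n^2\cdot n^3)=O(d^5)$ operations. Its constants of type (O1) have absolute value at most $2n$ in items 1 and 3, and at most $2|\lambda_l|$ in item 2. All are at most $\Lambda$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Every instruction fixes $x^*$. If some Load ends with $\Gamma=0$, then $x=x^*$ and we are done. Assume that this never happens.

**The Flips reproduce the operations.** After each Load, $\rho=\xi\ge\Gamma>0$. Lemma 2.3 then gives $r:=\|z\|/\xi\le\sqrt{n\kappa}$. The operations change $r$ as follows:

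- (O1) adds at most $\Lambda$;
- (O2) and (O4) do not increase it;
- (O3) at most doubles it;
- (O5) at most triples it.

So each operation at most triples $r+\Lambda$. By (4), $r\le B$ before every operation, and Lemma 3.2 applies throughout.

**The operations solve the problem.** After the first Reset, $\gamma_2=0$. Loads and Shifts preserve this, so later Loads do not change $z$. By Lemma 3.3, $\mathrm{Shift}_i^\pm$ adds $\pm D\xi$ to $\gamma_i$, and it changes neither $\xi$ nor any other $\gamma_j$. Consider round $i$.

1. The first Shift adds $2\kappa^nD\,\Gamma\ge2\Gamma$ to $\gamma_i$. Afterwards $\gamma_i=\max_j|\gamma_j|>0$.
2. The next Load therefore sets $\xi=\gamma_i$. The second Shift gives $\gamma_i=(1+D)\xi$.
3. By Lemma 2.3, $1+D$ lies in the interval on which $\phi(t)=t/(t-1)$. So (O5) replaces $\xi$ by $\xi(1+D)/D=\gamma_i/D$. The third Shift gives $\gamma_i=0$.

After the last round all $\gamma_j$ vanish, so $z=0$. The final Reset sets $\rho=0$. ∎

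### C.2 Proof of Theorem 5.2

By Lemma 3.1, each window acts either as one execution of its instruction or as the identity. By Lemma 5.1, a successful period ends at $x^*$. A period fails with probability at most $N(1-p)^m\le Ne^{-pm}$. This proves (i).

The constants in the Charges are at most $2\kappa^n$. In the Flips, $\phi\le3+\kappa^n$ and $|\chi|\le30B$. Hence, at any point, an instruction multiplies $\|x-x^*\|$ by at most some $C=O(B+\kappa^n)$. By (4), $\log C=O(d^6+d\log\kappa)$.

The error is zero after a successful period, so
$$\mathbb E[f(x^K)-f^*]\le Ne^{-pm}\,C^{2N}\,(f(x^0)-f^*).$$
The choice $m=\lceil p^{-1}\ln(NC^{2N}/\varepsilon)\rceil$ proves (ii). ∎

## D Proofs for Section 6

Norms in this appendix are Euclidean. We translate so that $x^*=0$.

### D.1 A perturbation lemma

**Lemma D.1.** There are $C_*\ge2$ and $r\in(0,1]$ with the following property. If a period starts at $x$ with $\|x\|\le r$, then all its iterates have norm at most $C_*\|x\|$. If the period is successful, its last iterate has norm at most $\|x\|^2/r$.

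*Proof.* For a given instruction, let $\Delta(g,A)$ be the step in (3), computed from a gradient $g$ and a Hessian $A$. The vectors $w_j$ depend smoothly on $A\succ0$. The functions $a$ and $b$ are Lipschitz and vanish at the origin. Hence, for $A$ near $H$,
$$\|\Delta(g,A)-\Delta(g',H)\|\le C_0\big(\|g-g'\|+\|g'\|\,\|A-H\|\big),$$
with one constant $C_0$ for all $N$ instructions.

For the same sample, let $\tilde\Psi$ denote one iteration on $f$, and let $\Psi$ denote one iteration on the quadratic $\frac12x^\top Hx$. Recall that $\|\nabla f(x)-Hx\|\le\frac M2\|x\|^2$ and $\|\nabla^2f(x)-H\|\le M\|x\|$. So there are $C_1\ge1$ and $r_0\le1$ such that $\Psi$ is $C_1$-Lipschitz, $\Psi(0)=0$, and
$$\|\tilde\Psi(x)-\Psi(x)\|\le C_1\|x\|^2\qquad\text{for }\|x\|\le r_0 .$$
In particular, $\|\tilde\Psi(x)\|\le2C_1\|x\|$ on this ball. The first claim follows with $C_*=(2C_1)^K$, provided that $\|x\|\le r_0/C_*$.

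Now run both iterations from $x$ with the same samples. Let $\eta_k$ be the distance between the two trajectories after $k$ steps. Then
$$\eta_0=0,\qquad\eta_{k+1}\le C_1\eta_k+C_1C_*^2\|x\|^2 .$$
So $\eta_K\le C_2\|x\|^2$ for a constant $C_2$. In a successful period, the trajectory on the quadratic ends at $0$, by Lemmas 3.1 and 5.1. Take $r=\min\{r_0/C_*,\,1/C_2\}$. ∎

### D.2 Proof of Theorem 6.1

Put $c=\log_2C_*\ge1$ and $V_t=\log_2(r/\|x^{tK}\|)$, allowing the value $+\infty$. Suppose that $V_t\ge2c$. By Lemma D.1, a successful period gives $V_{t+1}\ge2V_t$, and any period gives $V_{t+1}\ge V_t-c\ge V_t/2$.

Let $X_t$ be the number of successes minus the number of failures among the first $t$ periods. Each period succeeds with probability at least $\frac34$. So $X_t$ has independent, identically distributed increments with mean at least $\frac12$. By the strong law of large numbers, $\sup_{t\ge0}(t/3-X_t)$ is finite almost surely. Choose $l\ge0$ such that this supremum is at most $l$ with probability at least $1-\delta$.

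Define the neighborhood by $V_0\ge2^{l+1}c$. On the event just described, induction gives
$$V_t\ge2^{X_t}V_0\ge2^{t/3+1}c\qquad\text{for all }t .$$
For $t=\lfloor k/K\rfloor$ we conclude that
$$\|x^k\|\le C_*\,r\,2^{-V_t}\le2^{\,c-2^{t/3+1}c}\le2^{-2^{t/3}} .\qquad∎$$

### D.3 Proof of Corollary 6.2

Each coordinate is sampled with probability at least $p$. A coordinate descent step therefore contracts $\mathbb E[f-f^*]$ by the factor $1-p\mu/L$. It also never increases $f$.

Let $\alpha_s$ be the root mean square of $\|x\|$ after the coordinate descent part of stage $s$. The scaled steps of MSN have length at most 1, so
$$\alpha_{s+1}\le\sqrt{L/\mu}\;(1-p\mu/L)^{2^sK}\,(\alpha_s+2^sK).$$
Hence $\alpha_s\to0$.

In Lemma D.1, enlarge $C_*$ to at least $\sqrt{L/\mu}$, and shrink $r$ so that $2C_*r\le1$. Then no step is scaled in a period that starts within distance $r$ of $x^*$. A whole run of coordinate descent multiplies the error by at most $C_*$, so it can be counted as one failure.

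Start the argument of Section D.2 after the coordinate descent part of stage $s$. At most $\log_2(t+1)$ further runs occur before the $(t+1)$-st period from that point. The argument therefore applies with $X_t-\log_2(t+1)$ in place of $X_t$. The resulting neighborhood depends on $\delta$ but not on $s$.

Choose $s$ so large that the iterate lies in this neighborhood with probability at least $1-\delta$. By iteration $k$, at least $k/(3K)-O(1)$ periods have been completed since that time. So, with probability at least $1-2\delta$, we have $\|x^k\|\le2^{-2^{k/(10K)}}$ for all large $k$. Since $\delta$ is arbitrary, this holds almost surely. ∎

## E Proofs for Section 7

### E.1 Proof of Theorem 7.1

Both bounds are trivial if $\zeta=1$, so assume that $\zeta<1$. Translate so that $x^*=0$.

The map $\Pi=\Pi_{\mathbf S}$ is the $H$-orthogonal projection onto the range of $\mathbf S$. Choose $v$ with $\|v\|=1$ and $\mathbb E[\Pi]v=\zeta v$. Then
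$$\mathbb E\|\Pi v\|^2=\zeta,\qquad\mathbb E\|\Pi v-\zeta v\|^2=\zeta(1-\zeta).$$
Take $x^0=v$, and put $\bar x^k=\mathbb E[x^k]$ and $\theta_k=1-\langle v,\bar x^k\rangle$. By Jensen's inequality,
$$\frac{\mathbb E[f(x^k)-f^*]}{f(x^0)-f^*}=\mathbb E\|x^k\|^2\ge\|\bar x^k\|^2\ge(1-\theta_k)^2\ge1-2\theta_k. \tag{7}$$

*Part (ii).* All iterates lie in the unit ball, so each step $s$ has $\|s\|\le2$. Since $s=\Pi s$, we get $|\langle v,s\rangle|\le2\|\Pi v\|$, which has mean at most $2\sqrt\zeta$. Thus $\theta_k\le2k\sqrt\zeta$, and (7) gives the claim.

*Part (i).* Here $x^{t+1}=(I-L_t)x^t$. The matrix $L_t$ depends only on $t$ and $\mathbf S_t$, satisfies $\Pi_{\mathbf S_t}L_t=L_t$, and has $\|I-L_t\|\le1$.

Put $s=L_t\bar x^t$. By independence, $\bar x^{t+1}=\bar x^t-\mathbb Es$. Therefore
$$\|\bar x^t\|^2\ge\mathbb E\|\bar x^t-s\|^2=\|\bar x^{t+1}\|^2+\mathbb E\|s-\mathbb Es\|^2 .$$
From $\Pi s=s$ we also have
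$$\mathbb E\langle\Pi v-\zeta v,\ s-\mathbb Es\rangle=(1-\zeta)\langle v,\mathbb Es\rangle=(1-\zeta)(\theta_{t+1}-\theta_t).$$
The Cauchy–Schwarz inequality now gives
$$(\theta_{t+1}-\theta_t)^2\le\frac{\zeta}{1-\zeta}\big(\|\bar x^t\|^2-\|\bar x^{t+1}\|^2\big).$$
Sum over $t<k$ and apply Cauchy–Schwarz once more:
$$\theta_k^2\le\frac{k\zeta}{1-\zeta}\big(1-\|\bar x^k\|^2\big)\le\frac{k\zeta}{1-\zeta}\,\theta_k(2-\theta_k).$$
Hence $\theta_k\le2k\zeta/(1+(k-1)\zeta)\le2k\zeta$, and (7) completes the proof. ∎

### E.2 Proof of Theorem 7.2

We use the inequality of Remez (1936) in the following form. If a real polynomial $q$ of degree at most $k$ satisfies $|q|\le\epsilon$ on a subset of $[0,1]$ of measure $\ell>0$, then $\max_{[0,1]}|q|\le(4/\ell)^k\epsilon$.

Let
$$H_t=I+t(e_1e_2^\top+e_2e_1^\top),\qquad f_t(x)=\tfrac12x^\top H_tx,\qquad x^0=e_1-e_2 .$$
Every diagonal entry of $H_t$ equals 1. By positive homogeneity, the step in coordinate $i$ at iteration $k$ is $\omega_{k,i}^\pm(H_tx^k)_i$. The superscript is the sign of $(H_tx^k)_i$, and the numbers $\omega^\pm_{k,i}$ do not depend on $t$.

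Each of the $(2d)^k$ sequences of $k$ coordinates and $k$ signs defines a linear recursion. The first coordinate of its $k$-th iterate is a polynomial $q(t)$ of degree at most $k$. Since $H_1x^0=0$, we have $q(1)=1$. For every $t$ and every sample path, the true value of $x_1^k$ is the value of one of these polynomials at $t$.

By the Remez inequality, the set $\{t\in[0,1]:|q(t)|\le(40d)^{-k^2}\}$ has measure at most $4(40d)^{-k}$. The union of these sets over all $q$ and all $k\ge1$ has measure at most
$$\sum_{k\ge1}(2d)^k\cdot4(40d)^{-k}=\frac4{19}<\frac12 .$$
Choose $t\in[0,\frac12]$ outside this union. Then $H_t$ has condition number at most 3, and $|x_1^k|>(40d)^{-k^2}$ for all $k\ge1$ and all sample paths. Since $x^*=0$ and $\|x^0\|=\sqrt2$, the claim follows. ∎
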